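# How Optimal Is the Polyharmonic Discriminator? Sharp Extension Constants and the Optimality of the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Poly-WGAN penalizes the $m$-th order gradient of its discriminator on a bounded region containing the data. Its closed-form radial basis function (RBF) discriminator, however, is the optimizer for a penalty on all of $\mathbb R^n$. We determine the cost of this mismatch. In the worst case, the RBF discriminator attains exactly the fraction $4\Lambda/(1+\Lambda)^2$ of the optimal loss, where $\Lambda$ is the Beppo-Levi extension constant of the region. For all $m\ge1$ and $n\ge2$, we prove that

$$\Lambda(\text{ball})=\frac{n(n+2)\cdots(n+2m-2)}{m!},\qquad \Lambda(\text{half-space})=2^m .$$

The first value comes from an explicit diagonalization, which also gives the true optimal discriminator on a ball. We then show that the ball uniquely minimizes $\Lambda$ among all regions of finite volume, and among all integrable penalty weights. The excess controls the square of the Fraenkel asymmetry, and this exponent is optimal for $n\ge3$. For $m=1$, this is a sharp quantitative form of the recent isoperimetric inequality for the Neumann–Poincaré operator. Finally, on a bounded convex region, every shift-invariant kernel loses a factor exponential in $m$.

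## 1 Introduction

A generative adversarial network (GAN) fits a generator distribution $p_g$ to a data distribution $p_d$ with the help of a discriminator $D$ (Goodfellow et al., 2014). In the Wasserstein GAN, $D$ maximizes the gap between its two expectations under a smoothness constraint (Arjovsky et al., 2017). The constraint is usually imposed through a gradient penalty.

**Gradient Penalties and Their Domains:** A penalty has to be evaluated somewhere. Gulrajani et al. (2017) use segments joining real and fake samples, Mescheder et al. (2018) use the samples themselves, and Mroueh et al. (2018) allow a general base measure. Asokan & Seelamantula (2023) integrate $\|\nabla^mD\|^2$ over the convex hull $\mathcal X$ of the two supports. Their models are called Poly-WGAN and Poly-LSGAN.

**Closed-form Discriminators:** In Poly-WGAN, the Euler–Lagrange equation makes $\Delta^mD$ proportional to $p_d-p_g$ on $\mathcal X$. Asokan & Seelamantula (2023) solve it by convolution with the polyharmonic kernel

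$$\psi(x)=\begin{cases}|x|^{2m-n}\ln|x|,& n\text{ even and }2m\ge n,\\ |x|^{2m-n},&\text{otherwise.}\end{cases}$$

The result is an RBF network that needs no training. They recommend the order $m\approx n/2$.

### 1.1 Our Motivation

On a bounded region, the Euler–Lagrange equation determines $D$ only up to a polyharmonic function. Such functions form an infinite-dimensional space, and the optimizer is selected by natural boundary conditions. The convolution ignores these conditions, and adding a polynomial of degree $m-1$ does not restore them. **What share of the optimal loss does the RBF discriminator attain? Where should the penalty be placed to make this share largest?**

### 1.2 The Proposed Approach

The RBF discriminator is the image of the optimal one under a self-adjoint operator $T$. Its worst-case performance depends only on the condition number of $T$, which is a Sobolev extension constant (Section 2). On the ball we diagonalize $T$. Its eigenvalues are the distribution functions of a birth–death chain after $m$ steps (Section 3). We then show that the ball is the best place for the penalty, and that a change of kernel cannot remove the exponential loss (Section 4).

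We know of no earlier exact value of these extension constants for general $m$. The optimality of the ball was known for $m=1$ (Colbrook & Sadeghi, 2026). To our knowledge, the bound in terms of asymmetry is new even in that case. Appendix A collects the classical facts we use, and Appendix B discusses related work.

## 2 The RBF Discriminator under a Localized Penalty

Throughout, $n\ge2$ and $m\ge1$. We write $\nabla^mD$ for the full tensor of $m$-th derivatives, so that $\|\nabla^mD\|^2=\sum_{|\alpha|=m}\frac{m!}{\alpha!}(\partial^\alpha D)^2$. The polynomials of degree less than $m$ form the space $\mathcal P_{m-1}$.

Let $\mathcal X\subseteq\mathbb R^n$ be open and connected. A *penalty weight* on $\mathcal X$ is a measurable $w:\mathbb R^n\to[0,1]$ with $\|w\|_\infty=1$ that vanishes outside $\mathcal X$ and is bounded away from zero on compact subsets of $\mathcal X$. For $\lambda>0$, the discriminator loss is

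$$\mathcal L(D)=\mathbb E_{p_g}[D]-\mathbb E_{p_d}[D]+\lambda\|D\|_w^2,\qquad \|D\|_w^2=\int\|\nabla^mD\|^2\,w\,dx .$$

Poly-WGAN is the case $w=\mathbf 1_{\mathcal X}$.

The loss is unbounded below unless $f=p_d-p_g$ annihilates $\mathcal P_{m-1}$. We therefore call $f$ *admissible* if it is a nonzero element of $C_c^\infty(\mathcal X)$ with this property. Every admissible $f$ is proportional to a difference of two probability densities. If $\mathcal X$ is bounded and convex, these can be chosen with support $\overline{\mathcal X}$, as Poly-WGAN requires.

Define the *efficiency* of a discriminator by

$$\operatorname{eff}(D;f)=\frac{\min_{t\in\mathbb R}\mathcal L(tD)}{\min_{D'}\mathcal L(D')}\in[0,1].$$

It does not depend on $\lambda$, on the scale of $D$ or $f$, or on a term from $\mathcal P_{m-1}$ added to $D$.

The *extension constant* $\Lambda_m(w)\in[1,\infty]$ is the least $\Lambda$ such that every $u\in H^m_{\rm loc}(\mathcal X)$ with $\|u\|_w<\infty$ has an extension $v\in H^m_{\rm loc}(\mathbb R^n)$ with

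$$\int_{\mathbb R^n}\|\nabla^mv\|^2\,dx\le\Lambda\,\|u\|_w^2 .$$

We write $\Lambda_m(\mathcal X)$ when $w=\mathbf 1_{\mathcal X}$. The constant is invariant under rigid motions and dilations. Put $\kappa(\Lambda)=4\Lambda/(1+\Lambda)^2$ and $\kappa(\infty)=0$.

**Theorem 2.1.** *(i) For every penalty weight, the **worst-case efficiency** of the RBF discriminator is*

$$\inf_{f\ \mathrm{admissible}}\operatorname{eff}(\psi*f;\,f)=\kappa\big(\Lambda_m(w)\big).$$

*(ii) Let $m>n/2$, let $\mathcal X$ be bounded and convex, and take finitely many centers $c_i\in\overline{\mathcal X}$ with labels $y_i$. Consider the Poly-LSGAN loss*

$$\mathcal L^{\rm LS}(D)=\sum_i(D(c_i)-y_i)^2+\lambda\int_{\mathcal X}\|\nabla^mD\|^2dx .$$

*Let $s$ be a polyharmonic smoothing spline, that is, a minimizer when the integral is taken over $\mathbb R^n$. Then $\kappa(\Lambda_m(\mathcal X))\,\mathcal L^{\rm LS}(s)\le\inf\mathcal L^{\rm LS}$.*

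The proof, in Appendix C, applies the Kantorovich inequality to the operator $T$ that sends the optimal discriminator to the RBF one. It remains to compute and to minimize $\Lambda_m$.

## 3 Higher-order Gradient Regularization on the Ball

Let $B$ be the unit ball and $S$ the unit sphere, with area $|S|$ and uniform probability measure $\sigma$. Let $\mathcal H_\ell$ be the homogeneous harmonic polynomials of degree $\ell$.

Let $(X_j)$ be the Markov chain on $\{0,1,2,\dots\}$ that moves from $\ell$ to $\ell-1$ with probability

$$q_\ell=\frac{\ell}{2\ell+n-2}\qquad(q_0=0),$$

and to $\ell+1$ otherwise. Let $G_k$ be an $m$-fold antiderivative of the Gegenbauer polynomial $C_k^{n/2}$. For $h\in\mathcal H_\ell$ and

$$k\ge\max(0,\ell-m),\qquad k\equiv\ell+m \pmod 2,\tag{1}$$

define

$$\mu_{\ell,k}=\mathbb P(X_m\le k\mid X_0=\ell),\qquad u_{k,h}(x)=\int_SG_k(x\cdot\omega)\,h(\omega)\,d\sigma(\omega).$$

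**Theorem 3.1.** *Let $w=\mathbf 1_B$. As $h$ runs over an $L^2(\sigma)$-orthonormal basis of each $\mathcal H_\ell$ and $k$ runs over (1), the polynomials $u_{k,h}$ form a complete orthogonal system for $\|\cdot\|_w$, modulo $\mathcal P_{m-1}$. They satisfy*

$$Tu_{k,h}=\mu_{\ell,k}\,u_{k,h},\qquad\|u_{k,h}\|_w^2=\frac{|S|}{2k+n}\,\mu_{\ell,k}.$$

*The **extension constant of the ball** is*

$$\Lambda_m(B)=\Lambda_{m,n}:=\frac1{q_1q_2\cdots q_m}=\frac{n(n+2)\cdots(n+2m-2)}{m!},$$

*and it is attained by the homogeneous harmonic polynomials of degree $m$. The **optimal discriminator** is, modulo $\mathcal P_{m-1}$,*

$$D^*=\frac1{2\lambda|S|}\sum_{\ell,h,k}\frac{2k+n}{\mu_{\ell,k}}\Big(\mathbb E_{p_d}[u_{k,h}]-\mathbb E_{p_g}[u_{k,h}]\Big)\,u_{k,h},\tag{2}$$

*with convergence in $\|\cdot\|_w$. Omitting the factors $1/\mu_{\ell,k}$ gives the RBF discriminator.*

The proof is in Appendix D. Since $\mu_{\ell,k}=1$ for $k\ge\ell+m$, the two discriminators differ in at most $m$ terms for each $h$.

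## 4 The Optimal Penalty and the Optimal Kernel

### 4.1 Choosing the Penalty

For an integrable weight, define the asymmetry

$$\mathcal A(w)=\inf\left\{\frac{\|w-\mathbf 1_{B'}\|_1}{\|w\|_1}:\ B'\text{ a ball of volume }\|w\|_1\right\}.$$

For $w=\mathbf 1_{\mathcal X}$, this is the Fraenkel asymmetry $\mathcal A(\mathcal X)$.

**Theorem 4.1.** *There is $c=c(m,n)>0$ such that every integrable penalty weight satisfies*

$$\Lambda_m(w)\ge\Lambda_{m,n}\big(1+c\,\mathcal A(w)^2\big).$$

*In particular, the **optimal penalty** is uniform on a ball, and every minimizing weight is almost everywhere the indicator of a ball. For $n\ge3$, the exponent $2$ cannot be lowered, even among smooth convex regions.*

No boundedness or boundary regularity is assumed. The proof is in Appendix E. A trace identity gives $\Lambda_m(w)\ge\Lambda_{m,n}$. Near equality, it also shows that the Newtonian field of $w$ is almost linear on $\mathcal X$. We use the extension operator itself to carry the error to $\mathbb R^n$, where a virial identity converts it into a bound on the asymmetry.

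The case $m=1$ has a consequence in potential theory. For a smooth bounded $\mathcal X$, let $\nu(\mathcal X)$ be the top of the spectrum of the Neumann–Poincaré operator on mean-zero densities, in the normalization where the trivial eigenvalue is $1/2$. Poincaré's variational principle reads $\nu=\frac12-1/\Lambda_1$ (Khavinson et al., 2007). Hence

$$\nu(\mathcal X)\ge\frac{n-2}{2n}+c_n\,\mathcal A(\mathcal X)^2,\tag{3}$$

with the optimal exponent for $n\ge3$.

### 4.2 Choosing the Kernel

One could instead keep the region and replace $\psi$ with another kernel. The obstruction to this comes from the boundary, which at small scales looks flat.

**Theorem 4.2.** *(i) The **extension constant of a half-space** is $2^m$.*

*(ii) Let $\mathcal X$ be bounded and convex, let $w=\mathbf 1_{\mathcal X}$, and let $K$ be any real, even, locally integrable kernel. Then*

$$\inf_{f\ \mathrm{admissible}}\operatorname{eff}(K*f;\,f)\le\kappa(2^m)<2^{2-m}.$$

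The proof is in Appendix F. Since $\Lambda_{m,2}=2^m$, the disc and the polyharmonic kernel attain this bound in the plane for every $m$.

## 5 Interpreting the Gap

Equation (2) shows what the RBF discriminator misses. It gives full weight to the modes with $k\ge\ell+m$ and attenuates the others. The most attenuated modes are the harmonic moments of order $m$, which is the lowest order at which an admissible pair can differ.

In a worst-case pair, a fraction $\Lambda/(1+\Lambda)$ of the optimal loss comes from such a moment. The remaining small fraction comes from an unattenuated mode. The RBF discriminator divides its gradient energy in the opposite proportions.

At the recommended order $m=n/2$,

$$\Lambda_{m,2m}=2^{m-1}\binom{2m}{m}\sim\frac{8^m}{2\sqrt{\pi m}} .$$

The table evaluates our formulas at pairs $(n,m)$ used by Asokan & Seelamantula (2023).

| $(n,m)$ | $\Lambda_{m,n}$ | Worst-case efficiency of $\psi$ on a ball | Upper bound for any kernel |
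|---|---|---|---|
| $(2,1)$ | $2$ | $8/9$ | $8/9$ |
| $(2,2)$ | $4$ | $16/25$ | $16/25$ |
| $(6,3)$ | $80$ | $0.049$ | $0.40$ |
| $(16,8)$ | $1{,}647{,}360$ | $2.4\times10^{-6}$ | $0.016$ |
| $(64,32)$ | $3.9\times10^{27}$ | $1.0\times10^{-27}$ | $9.3\times10^{-10}$ |

At low orders in the plane, the closed form is therefore a good approximation. For example, a thin-plate smoothing spline is within a factor $25/16$ of optimal on any disc containing its centers. In high dimension, no integrable penalty weight gives Poly-WGAN a comparable guarantee.

## 6 Discussion and Conclusions

The polyharmonic RBF discriminator is exactly optimal when the penalty covers $\mathbb R^n$. For a localized penalty, its worst-case efficiency is governed by an extension constant. We computed this constant for balls and half-spaces and showed that the ball is its unique, stable minimizer among integrable weights.

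These are worst-case statements about the discriminator problem. They do not imply that a generator trained against the RBF discriminator fails. We have not tracked the dependence of $c(m,n)$ on its arguments, and we do not claim that the stability exponent is optimal for $n=2$. For $n\ge3$, the best worst-case efficiency of a shift-invariant kernel on the ball lies between $\kappa(\Lambda_{m,n})$ and $\kappa(2^m)$. We leave its value open.

# Appendix

## A Mathematical Preliminaries

**Beppo-Levi spaces.** Let

$$V_w=\{u\in H^m_{\rm loc}(\mathcal X):\|u\|_w<\infty\}/\mathcal P_{m-1}.$$

This is a Hilbert space, by the Poincaré inequality on relatively compact subdomains (Deny & Lions, 1954). We call it $\mathrm{BL}$ when $w\equiv1$. The space $C_c^\infty(\mathbb R^n)$ is dense in $\mathrm{BL}$.

Let $\Gamma$ be the orthogonal projection of tensor fields in $L^2(\mathbb R^n)$ onto $\nabla^m\mathrm{BL}$. It is the Fourier multiplier

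$$A\mapsto\omega^{\otimes m}(\omega^{\otimes m}\cdot A),\qquad\omega=\xi/|\xi|.$$

**The Kantorovich inequality.** Let $A\neq0$ be a bounded self-adjoint operator whose spectrum has minimum $a\ge0$ and maximum $b$. Then

$$\inf_{Au\ne0}\frac{\langle Au,u\rangle^2}{\|Au\|^2\|u\|^2}=\kappa(b/a).\tag{4}$$

Indeed, $(A-a)(b-A)\ge0$ gives $\|Au\|^2+ab\|u\|^2\le(a+b)\langle Au,u\rangle$, and the lower bound follows from the AM–GM inequality.

For sharpness when $a<b$, take $u=\sqrt{1-s}\,e_a+\sqrt s\,e_b$, with unit vectors $e_a,e_b$ in spectral subspaces shrinking to $a$ and $b$. Choose $s=a/(a+b)$ if $a>0$. If $a=0$, the quotient tends to $s$, which can be taken arbitrarily small.

**Orthogonal polynomials on the ball.** Let $\mathcal V_k$ be the polynomials of degree at most $k$ that are orthogonal in $L^2(B)$ to all polynomials of lower degree. Then $L^2(B)=\bigoplus_k\mathcal V_k$. Let $\Pi_k$ be the projection of $L^2(\sigma)$ onto $\mathcal H_k\oplus\mathcal H_{k-2}\oplus\cdots$. We apply these notions to tensors entrywise, and use four classical facts.

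- **(Z1)** Restriction to $S$ maps $\mathcal V_k$ bijectively onto the range of $\Pi_k$, and $\int_BZ^2dx=\frac{|S|}{2k+n}\int_SZ^2d\sigma$ for $Z\in\mathcal V_k$.
- **(Z2)** For $g\in L^2(\sigma)$, the function $x\mapsto\int_SC_k^{n/2}(x\cdot\omega)g(\omega)\,d\sigma(\omega)$ lies in $\mathcal V_k$ and has boundary values $\Pi_kg$.
- **(Z3)** For $Z\in\mathcal V_k$, the unitary Fourier transform of $\mathbf 1_BZ$ at $t\omega$ is $(-i)^kt^{-n/2}J_{k+n/2}(t)Z(\omega)$.
- **(Z4)** If $k\equiv k'\pmod2$, then $\int_0^\infty J_{k+n/2}(t)J_{k'+n/2}(t)\,dt/t=\delta_{kk'}/(2k+n)$.

For (Z1) and (Z2), see Petrushev (1998) and Dunkl & Xu (2014). The space $\mathcal V_k$ is spanned by the Zernike polynomials $P_j^{(0,\ell+n/2-1)}(2|x|^2-1)h(x)$, with $h\in\mathcal H_\ell$ and $\ell+2j=k$. On these, (Z3) is the identity

$$\int_0^1r^{a+1}P_j^{(0,a)}(2r^2-1)J_a(tr)\,dr=(-1)^jJ_{a+2j+1}(t)/t .$$

This identity and (Z4) follow from the Weber–Schafheitlin integrals (Watson, 1944, §§13.4–13.41).

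## B Related Works

**Extension Constants:** Mikhlin (1986) computed first-order extension constants of balls. Burenkov & Gorbunov (1997) gave two-sided bounds for the growth of extension norms with the order. Kalyabin (2002) found the best extension operators on the half-line and the exponential growth rate of their norms. These results concern inhomogeneous Sobolev norms. Hangelbroek (2017) represents the least Beppo-Levi extension by layer potentials.

**Neumann–Poincaré Eigenvalues:** For $m=1$, the spectrum in Theorem 3.1 goes back to Poincaré. Miyanishi & Suzuki (2017) conjectured that the ball minimizes $\nu$ in $\mathbb R^3$, and Colbrook & Sadeghi (2026) proved the sharp inequality in every dimension.

Section 8 of arXiv:2612.49808 uses the trace on constant fields twice to obtain a remainder involving the Hessian of the Newtonian potential. It raises the separate question of estimating that remainder by a geometric asymmetry. Step 1 of Appendix E is the weighted, higher-order counterpart of that trace argument. Steps 2–4 go on to bound the asymmetry by the eigenvalue deficit, which gives (3).

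**Polynomial Conservation:** That operators such as $T$ preserve polynomials on ellipsoids is a classical principle (Eshelby, 1961). Appendix D makes this action explicit on the ball.

## C Efficiency of the RBF Discriminator

Let $R:\mathrm{BL}\to V_w$ be restriction, and define $T=RR^*$. Testing against $v\in\mathrm{BL}$ gives $\nabla^mR^*u=\Gamma(w\nabla^mu)$. Therefore

$$\nabla^mTu=\Gamma(w\nabla^mu)\ \text{ on }\mathcal X,\qquad\langle Tu,u\rangle_w=\|\Gamma(w\nabla^mu)\|_2^2.\tag{5}$$

**The spectrum of $T$ has maximum $1$ and minimum $1/\Lambda_m(w)$.** Clearly $\|R\|\le1$. If a bump $v$ is rescaled to concentrate at a Lebesgue point $x_0$ of $w$, then $\|Rv\|_w^2/\|v\|_{\rm BL}^2\to w(x_0)$. Hence $\|T\|=1$.

Let $\mu$ be the minimum of the spectrum. If $\mu>0$, then $R^*T^{-1}u$ is the least extension of $u$, and its energy is $\langle T^{-1}u,u\rangle_w$. Thus $\Lambda_m(w)=1/\mu$. Conversely, suppose $\Lambda=\Lambda_m(w)$ is finite. A suitable extension $v$ of $u$ gives

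$$\|u\|_w^2=\langle v,R^*u\rangle_{\rm BL}\le\sqrt\Lambda\,\|u\|_w\|R^*u\|_{\rm BL},$$

so $\mu>0$.

**Proof of Theorem 2.1(i).** By the Poincaré inequality, an admissible $f$ defines a bounded functional on $V_w$. Write $\int fv=\langle u_f,v\rangle_w$. Then $\mathcal L(D)=\lambda\|D\|_w^2-\langle u_f,D\rangle_w$, so for $D\ne0$ in $V_w$,

$$D^*=\frac{u_f}{2\lambda},\qquad\operatorname{eff}(D;f)=\frac{\langle u_f,D\rangle_w^2}{\|u_f\|_w^2\|D\|_w^2}.\tag{6}$$

The vectors $u_f$ are dense in $V_w$. Indeed, a function annihilated by every test function that annihilates $\mathcal P_{m-1}$ belongs to $\mathcal P_{m-1}$.

Normalize $\psi$ so that $(-\Delta)^m\psi=\delta_0$. The moment conditions give $\nabla^m(\psi*f)=O(|x|^{-n})$ at infinity, so $\psi*f\in\mathrm{BL}$. This function represents $f$ on $C_c^\infty(\mathbb R^n)$, and hence on $\mathrm{BL}$. It therefore equals $R^*u_f$, and its restriction to $\mathcal X$ is $Tu_f$. This is nonzero because $(-\Delta)^mTu_f=f$. The claim follows from (4), (6) and density. ∎

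**Proof of Theorem 2.1(ii).** A bounded convex region is Lipschitz. Hence $\Lambda=\Lambda_m(\mathcal X)$ is finite, and functions in $H^m(\mathcal X)$ are continuous on $\overline{\mathcal X}$. The vectors

$$z_D=\big(\sqrt\lambda\,D,\ (D(c_i)-y_i)_i\big)\in V_w\oplus\mathbb R^N,\qquad D\in H^m(\mathcal X),$$

form an affine subspace, and $\mathcal L^{\rm LS}(D)=\|z_D\|^2$.

The spline $s$ is the least extension of its own restriction. So $z_s$ minimizes $\langle Az,z\rangle$ on this subspace, where $A=T^{-1}\oplus I$. Consequently

$$\langle Az_s,z_s\rangle=\langle Az_s,z_D\rangle\le\|Az_s\|\|z_D\|$$

for every $D$. By (4), $\kappa(\Lambda)\|z_s\|^2\le\|z_D\|^2$. ∎

## D The Spectrum on the Ball

We prove Theorem 3.1. For $g\in L^2(\sigma)$ put $Mg=\omega^{\otimes m}g$. The adjoint is $M^*Z=\omega^{\otimes m}\cdot Z$.

**Step 1: Reduction to the sphere.** Let $Z\in\mathcal V_k$ and $Z'\in\mathcal V_{k'}$ be tensor fields. Plancherel's theorem, (Z3) and (Z4) give

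$$\int_B\Gamma(\mathbf 1_BZ)\cdot Z'\,dx=\delta_{kk'}\frac{|S|}{2k+n}\int_S(M^*Z)(M^*Z')\,d\sigma .$$

When $k-k'$ is odd, it is the angular integral that vanishes, by parity. By (Z1),

$$\Gamma(\mathbf 1_BZ)|_B\ \text{ is the element of }\mathcal V_k\text{ with boundary values }\Pi_kMM^*Z.\tag{7}$$

**Step 2: The Markov chain.** Let $h\in\mathcal H_\ell$ with $\ell\ge1$. The polynomial

$$h_i^+=x_ih-\frac{|x|^2\,\partial_ih}{2\ell+n-2}$$

is harmonic. On $S$ we therefore have $\omega_ih=h_i^-+h_i^+$, where $h_i^-=\partial_ih/(2\ell+n-2)\in\mathcal H_{\ell-1}$ and $h_i^+\in\mathcal H_{\ell+1}$. Euler's identity gives

$$\sum_i\omega_ih_i^-=q_\ell h,\qquad\sum_i\omega_ih_i^+=(1-q_\ell)h .$$

These formulas also hold for $\ell=0$, with $h_i^-=0$.

Suppose an operator $A$ acts on each $\mathcal H_j$ as a scalar $a(j)$. Then $\sum_i\omega_iA\omega_i$ acts on $\mathcal H_\ell$ as $q_\ell a(\ell-1)+(1-q_\ell)a(\ell+1)$. Starting from $A=\Pi_k$ and iterating $m$ times, we obtain

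$$M^*\Pi_kMh=\mathbb P\big(X_m\le k,\ X_m\equiv k\ (\mathrm{mod}\ 2)\mid X_0=\ell\big)\,h.\tag{8}$$

The probability equals $\mu_{\ell,k}$ under (1). Otherwise it is zero, and then $\Pi_kMh=0$.

**Step 3: Eigenfunctions.** By (Z2), $\nabla^mu_{k,h}$ lies in $\mathcal V_k$ and has boundary values $\Pi_kMh$. Orthogonality and the norm formula follow from (Z1) and (8). By (5) and (7), $\nabla^mTu_{k,h}$ is the element of $\mathcal V_k$ with boundary values

$$\Pi_kMM^*\Pi_kMh=\mu_{\ell,k}\Pi_kMh .$$

Hence $Tu_{k,h}=\mu_{\ell,k}u_{k,h}$.

For completeness, suppose $u$ is orthogonal to every $u_{k,h}$. Expand $\nabla^mu=\sum_kZ_k$ with $Z_k\in\mathcal V_k$. Then $M^*Z_k$ is orthogonal to every spherical harmonic, so it vanishes. By (7), $Tu=0$. The ball is a Sobolev extension domain, so $T$ is invertible and $u=0$.

**Step 4: The least eigenvalue.** Two copies of the chain started at points of equal parity cannot cross without meeting. Coupling them after they meet shows that $\mu_{\ell,k}$ does not increase when $\ell$ increases by $2$. Also, $q_\ell$ is nondecreasing in $\ell$. Hence

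$$\mu_{\ell,k}\ge\mu_{k+m,k}=q_{k+1}\cdots q_{k+m}\ge q_1\cdots q_m=\mu_{m,0}.\tag{9}$$

This gives $\Lambda_m(B)=1/\mu_{m,0}$. For $h\in\mathcal H_m$, take $G_0(t)=t^m/m!$. Then (8) gives $u_{0,h}=\mu_{m,0}h/m!$, so $h$ is extremal.

Finally, (2) is the expansion of $u_f/(2\lambda)$ in this orthogonal system. Applying $T$ multiplies each term by $\mu_{\ell,k}$ and gives the RBF discriminator. ∎

## E Optimality of the Ball

### E.1 The Inequality in Theorem 4.1

Dilate so that $\int w=|B|$. Put

$$\mu_0=1/\Lambda_{m,n},\qquad\mu=1/\Lambda_m(w),\qquad\delta=\mu_0-\mu .$$

Constants $C$ depend only on $m$ and $n$. We show that $\delta\ge0$ and $\mathcal A(w)^2\le C\delta$. This suffices, because $\mu_0/\mu\ge1+\delta/\mu_0$.

**Step 1: A trace identity.** Let $A_1,\dots,A_L$ be an orthonormal basis of the trace-free symmetric $m$-tensors. Put $Y_i(x)=A_i\cdot x^{\otimes m}\in\mathcal H_m$ and $h_i=Y_i/m!$, so that $\nabla^mh_i=A_i$. Equation (8) with $k=0$ gives

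$$\int_S\omega^{\otimes m}Y_i\,d\sigma=\mu_0A_i.\tag{10}$$

In particular $\int_SY_i^2\,d\sigma=\mu_0$. The polynomial $\sum_iY_i^2$ is rotation invariant, so

$$\sum_iY_i(\xi)^2=L\mu_0|\xi|^{2m}.\tag{11}$$

By (5), (11) and Plancherel's theorem,

$$\frac1L\sum_i\langle Th_i,h_i\rangle_w=\mu_0\int w^2 .$$

Moreover $\|h_i\|_w^2=\int w$, and $0\le T-\mu\le1$ implies $(T-\mu)^2\le T-\mu$. Therefore

$$\frac1L\sum_i\|(T-\mu)h_i\|_w^2+\mu_0\int w(1-w)\le\delta|B|.\tag{12}$$

This proves $\delta\ge0$. Since $\mathcal A\le2$, we may now assume $\delta\le\delta_0$ for a small constant $\delta_0(m,n)\le\mu_0/2$.

**Step 2: Extending the error.** The Newtonian field of $w$ is

$$F(x)=\frac1{|S|}\int\frac{x-y}{|x-y|^n}\,w(y)\,dy .$$

Splitting the integral at $|x-y|=1$ gives $|F|\le2$. Write $\mathcal M[a]$ for the Fourier multiplier with symbol $a(\omega)$. Then $\partial_aF_b=\mathcal M[\omega_a\omega_b]w$, and $\operatorname{div}F=w$.

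By (12), $\|(T-\mu_0)h_i\|_w^2\le C\delta$. Since $\Lambda_m(w)\le2/\mu_0$, the function $(T-\mu_0)h_i$ has an extension $v_i\in\mathrm{BL}$ with $\|\nabla^mv_i\|_2^2\le C\delta$. Define a vector field on all of $\mathbb R^n$ by

$$U_b=\frac1{mL\mu_0}\sum_i(\partial_bY_i)(\partial)\,v_i .$$

The differential operators $(\partial_bY_i)(\partial)$ are homogeneous of order $m-1$, so

$$\int_{\mathbb R^n}|\nabla U|^2\le C\delta.\tag{13}$$

By (5) and (10), every homogeneous polynomial $p$ of degree $m$ satisfies

$$p(\partial)v_i=\mathcal M[pY_i]w-\int_SpY_i\,d\sigma\quad\text{on }\mathcal X .$$

Differentiating (11) gives $\sum_iY_i\partial_bY_i=mL\mu_0\,\omega_b$ on $S$. Taking $p=\xi_a\partial_bY_i$ and summing over $i$, we find

$$\partial_aU_b=\partial_aF_b-\delta_{ab}/n\quad\text{on }\mathcal X .$$

As $\mathcal X$ is connected, we can add a constant to $U$ so that

$$U=F-x/n\quad\text{almost everywhere on }\mathcal X.\tag{14}$$

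**Step 3: The center and the tail.** Let $\bar U(z)$ be the mean of $U$ over $z+B$. By (13), $\bar U$ is Lipschitz with constant $C\sqrt\delta$. Choose $\delta_0$ so that this constant is at most $1/(4n)$. Then $z\mapsto-n\bar U(z)$ is a contraction and has a fixed point $z_0$.

Move the origin to $z_0$ and add $z_0/n$ to $U$. This preserves (13) and (14), and makes $\bar U(0)=0$. Hence $|\bar U(x)|\le|x|/(4n)$, and the Poincaré inequality gives

$$\|U\|^2_{H^1(8nB)}\le C\delta.\tag{15}$$

For almost every $x\in\mathcal X$ with $|x|\ge8n$, equation (14) gives $|U|\le C|x|$ and

$$|U-\bar U|\ge\frac{|x|}n-2-\frac{|x|}{4n}\ge\frac{|x|}{2n}.$$

The standard mollification bound $\|U-\bar U\|_2\le\|\nabla U\|_2$ now yields

$$\int_{\mathcal X\setminus8nB}\big(|x|^2+|x||U|\big)\,dx\le C\delta.\tag{16}$$

In particular, $w$ has a finite second moment.

**Step 4: A virial estimate.** Put $g=|w-\mathbf 1_B|\in[0,1]$ and

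$$J=\int w|x|^2-\int_B|x|^2=\int g\,\big||x|^2-1\big| .$$

Symmetrizing in $x$ and $y$ gives

$$\int w\,x\cdot F=\frac1{2|S|}\iint w(x)w(y)|x-y|^{2-n}\,dx\,dy .$$

Among $0\le w\le1$ of mass $|B|$, the right side is largest for $\mathbf 1_B$. For $n\ge3$ this follows from the Riesz rearrangement inequality and the bathtub principle (Lieb & Loss, 2001, Theorems 3.7 and 1.14). For $n=2$ the right side is constant.

The field of $\mathbf 1_B$ is $x/n$ on $B$. Hence $\int w\,x\cdot F\le\frac1n\int_B|x|^2$, and (14) gives

$$\frac Jn\le-\int w\,x\cdot U\le\Big|\int_Bx\cdot U\Big|+\int g\,|x||U|.\tag{17}$$

For the first term, integration by parts gives $\int_Bx\cdot U=\frac12\int_B(1-|x|^2)\operatorname{div}U$. We have $\operatorname{div}U=w-1$ on $\mathcal X$, and $w=0$ elsewhere. Thus, almost everywhere,

$$|\operatorname{div}U|=w(1-w)+(1-w)|\operatorname{div}U| .$$

Also $\int_B(1-|x|^2)^2(1-w)^2\le J$. By (12), (13) and Cauchy–Schwarz, the first term is at most $C\delta+C\sqrt{J\delta}$.

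For the second term, let $\Sigma=\{\frac12<|x|<2\}$ and split the integral into three parts.

- Outside $8nB$, the contribution is at most $C\delta$, by (16).
- On $8nB\setminus\Sigma$, use $\int_{\Sigma^c}g^2\le\int_{\Sigma^c}g\le\frac43J$. By (15), the contribution is at most $C\sqrt{J\delta}$.
- On $\Sigma$, put $a(\omega)=\int_{1/2}^2g(r\omega)\,dr$. Since $g\le1$, we have $\int_{1/2}^2g(r\omega)|r-1|\,dr\ge a(\omega)^2/4$, and hence $\int_Sa^2d\sigma\le CJ$. The one-dimensional Sobolev inequality along rays, together with (15), gives $\int_S\sup_{1/2<r<2}|U(r\omega)|^2d\sigma\le C\delta$. The contribution is again at most $C\sqrt{J\delta}$.

Thus (17) gives $J\le C\delta+C\sqrt{J\delta}$, so $J\le C\delta$. The same splitting gives

$$|B|\,\mathcal A(w)\le\int g\le C\sqrt J+CJ\le C\sqrt\delta .\qquad∎$$

### E.2 Sharpness of the Exponent

Let $n\ge3$, fix $0\ne y\in\mathcal H_3$, and put

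$$\mathcal X_\varepsilon=\{r\omega:0\le r<1+\varepsilon y(\omega)\}.$$

For small $\varepsilon$ this region is smooth and convex. We show that $\mathcal A(\mathcal X_\varepsilon)\ge c|\varepsilon|$, whereas $\Lambda_m(\mathcal X_\varepsilon)\le\Lambda_{m,n}+C\varepsilon^2$. Here constants may also depend on $y$.

**The asymmetry.** Since $|\mathcal X_\varepsilon\triangle B|=O(\varepsilon)$, a ball attaining the asymmetry has its center at distance $O(\varepsilon)$ from the origin. By the mean value property, the integral of $y$ over this ball is $O(\varepsilon^3)$. Its integral over $\mathcal X_\varepsilon$ is $\varepsilon|S|\int_Sy^2d\sigma+O(\varepsilon^2)$. Hence $\mathcal A(\mathcal X_\varepsilon)\ge c|\varepsilon|$.

**The extension constant.** Take $\chi\in C_c^\infty(\frac12,2)$ with $\chi(1)=1$, and let

$$\Phi_\varepsilon(x)=x+\varepsilon\chi(|x|)\,y(x/|x|)\,x .$$

For small $\varepsilon$, this is a diffeomorphism of $\mathbb R^n$ that maps $B$ onto $\mathcal X_\varepsilon$. Represent each class modulo $\mathcal P_{m-1}$ by its member orthogonal to $\mathcal P_{m-1}$ in $L^2(\frac12B)$. Composition with $\Phi_\varepsilon$ preserves this normalization and commutes with restriction.

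The energies on $\mathcal X_\varepsilon$ and on $\mathbb R^n$ pull back to forms $\langle P_\varepsilon u,u\rangle$ on $V_{\mathbf 1_B}$ and $\langle Q_\varepsilon v,v\rangle$ on $\mathrm{BL}$. By the chain rule and the Poincaré inequality, $P_\varepsilon$ and $Q_\varepsilon$ are smooth in $\varepsilon$ in operator norm. Both equal the identity at $\varepsilon=0$. The least extension energy is the form of $(RQ_\varepsilon^{-1}R^*)^{-1}$, where $R$ is restriction to $B$. Write

$$H_\varepsilon=(RQ_\varepsilon^{-1}R^*)^{-1}-\Lambda_{m,n}P_\varepsilon=H_0+\varepsilon H'+O(\varepsilon^2).$$

Let $E$ be the span of the $u_{0,h}$. The operator $H_0=T^{-1}-\Lambda_{m,n}$ is nonpositive and preserves $E$. For $n\ge3$ the sequence $q_\ell$ is strictly increasing, so (9) gives $H_0\le-\gamma<0$ on $E^\perp$.

Since $\Phi_{-\varepsilon}(x)=-\Phi_\varepsilon(-x)$, the reflection $u(x)\mapsto u(-x)$ conjugates $H_\varepsilon$ to $H_{-\varepsilon}$. It acts on $E$ as the scalar $(-1)^m$. The form of $H'$ therefore vanishes on $E$. For a unit vector $u$ with component $u^\perp$ in $E^\perp$,

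$$\langle H_\varepsilon u,u\rangle\le-\gamma\|u^\perp\|^2+C|\varepsilon|\|u^\perp\|+C\varepsilon^2\le C'\varepsilon^2 .$$

As $P_\varepsilon\ge\frac12$ for small $\varepsilon$, we conclude that $\Lambda_m(\mathcal X_\varepsilon)\le\Lambda_{m,n}+2C'\varepsilon^2$. ∎

## F Half-spaces and Shift-invariant Kernels

**Proof of Theorem 4.2(i).** Write $x=(x',t)$ and $\mathbb H=\{t>0\}$, and allow complex-valued functions. For $v\in C_c^\infty(\mathbb R^n)$, let $\tilde v(\xi',t)$ be its unitary Fourier transform in $x'$, and put $\rho=|\xi'|$.

The norm of the tensor $(\rho,\partial_t)^{\otimes m}\tilde v$ is unchanged when each factor $\mathbb C^2$ is rotated by $45^\circ$. Hence, pointwise,

$$\sum_{j=0}^m\binom mj\rho^{2(m-j)}|\partial_t^j\tilde v|^2=2^{-m}\sum_{j=0}^m\binom mj|\Theta^jg|^2,$$

where

$$g=(\rho-\partial_t)^m\tilde v,\qquad\Theta=(\rho+\partial_t)(\rho-\partial_t)^{-1}.$$

The map $v\mapsto g$ extends to a unitary map from $\mathrm{BL}$ onto $L^2(d\xi'\,dt)$.

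Let $e_0=\sqrt{2\rho}\,e^{-\rho t}\mathbf 1_{t>0}$ and $e_i=\Theta^{-i}e_0$ for $i\in\mathbb Z$. Up to signs, these are the Laguerre functions and their reflections. They form an orthonormal basis of $L^2(0,\infty)$ for $i\ge0$, and of $L^2(-\infty,0)$ for $i<0$. Expand $g=\sum_ig_i(\xi')e_i$. Since $\Theta^je_i=e_{i-j}$,

$$\int_{\mathbb H}\|\nabla^mv\|^2=\sum_{i\ge0}\Big(2^{-m}\sum_{j=0}^{\min(i,m)}\binom mj\Big)\|g_i\|_2^2,\qquad\int_{\mathbb R^n}\|\nabla^mv\|^2=\sum_{i\in\mathbb Z}\|g_i\|_2^2 .$$

Restriction to $\mathbb H$ is onto, by higher-order reflection. The least extension is the one with $g_i=0$ for all $i<0$. The smallest coefficient in the first sum is $2^{-m}$, so $\Lambda_m(\mathbb H)=2^m$. ∎

**Proof of Theorem 4.2(ii).** For $f$ admissible in a region $\Omega$, put

$$\|f\|_\Omega=\sup\Big\{\int fv:\ \int_\Omega\|\nabla^mv\|^2\le1\Big\}.$$

This norm does not increase when $\Omega$ grows. In the notation of Appendix C, $\|f\|_\Omega=\|u_f\|$ and $\|f\|_{\mathbb R^n}^2=\langle Tu_f,u_f\rangle$.

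Fix $1<\Lambda'<2^m$. By part (i) and the density of the $u_f$, some $f$ admissible in $\mathbb H$ has $\|f\|_{\mathbb H}^2>\Lambda'\|f\|_{\mathbb R^n}^2$.

Moreover, $\|f\|_{rB}\to\|f\|_{\mathbb R^n}$ as $r\to\infty$. To see this, normalize the maximizers modulo $\mathcal P_{m-1}$ on a fixed ball and take a weak limit in $H^m_{\rm loc}$. The limit has energy at most $1$ on $\mathbb R^n$. We can therefore fix $r$ with $\operatorname{supp}f\subset rB$ and $\|f\|_{\mathbb H}^2>\Lambda'\|f\|_{rB}^2$.

Take a ball inside $\mathcal X$ that touches $\partial\mathcal X$. By convexity, we can choose coordinates in which the touching point is the origin and $\mathcal X\subset\mathbb H$. For small $\varepsilon$, the function $f_1=f(\cdot/\varepsilon)$ is supported in that ball. Let $f_2=f_1(\cdot-x_0)$, where $x_0+\varepsilon rB\subset\mathcal X$. Scaling and monotonicity give

$$\|f_1\|_{\mathcal X}^2\ge\|f_1\|_{\mathbb H}^2>\Lambda'\|f_2\|_{x_0+\varepsilon rB}^2\ge\Lambda'\|f_2\|_{\mathcal X}^2.\tag{18}$$

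The symmetric form $b(g,g')=\int g\,(K*g')$ is translation invariant, so $b(f_1,f_1)=b(f_2,f_2)$. Let $A$ represent $b$ on the plane spanned by $f_1$ and $f_2$, with the Hilbert norm $\|\cdot\|_{\mathcal X}$.

If $A$ is not definite, some $g\ne0$ has $b(g,g)=0$, and then $\operatorname{eff}(K*g;g)=0$. Otherwise we may assume $A>0$, after changing the sign of $K$. By (18), its condition number exceeds $\Lambda'$. By duality, $\|K*g\|_w\ge\|Ag\|_{\mathcal X}$, so

$$\operatorname{eff}(K*g;g)\le\frac{\langle Ag,g\rangle_{\mathcal X}^2}{\|Ag\|_{\mathcal X}^2\|g\|_{\mathcal X}^2}.$$

By (4), the infimum of the right side is at most $\kappa(\Lambda')$. Letting $\Lambda'\uparrow2^m$ completes the proof. ∎
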